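# Chaos under the duality between cooperation and defection: five strategies suffice and four do not

Claude

*Autonomous unpublished manuscript*

## Abstract

In the iterated prisoner's dilemma, the replicator dynamics of unconditional cooperation, unconditional defection, and tit-for-tat runs backward in time when cooperators and defectors exchange roles. Baek, Yi, and Jeong, who found this duality, showed that the two fractions are equal at a neutrally stable fixed point. We determine how large a self-dual set of strategies must be before its dynamics can become chaotic, in the sense of positive topological entropy. Without mutation, this is impossible with four or fewer strategies of any memory length. It is possible with five. We add to the original three an explicit memory-one variant of generous tit-for-tat and its dual, and prove chaos for every cost-to-benefit ratio in $(0,1)$ and every sufficiently small positive error rate. The amplitude of the oscillation between cooperators and defectors can then follow, within a preset tolerance, any sequence of levels in a preset range, although their time averages remain exactly equal. The chaos survives sufficiently weak mutation. We do not claim that it is attracting.

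## I. Introduction

In the prisoner's dilemma, a player who cooperates ($C$) pays a cost $c$ so that the co-player receives a benefit $b$, and a player who defects ($D$) does nothing. We set $b=1$ and assume $0<c<1$. The game is repeated without discounting, and each intended move is flipped independently with probability $e\in(0,1/2)$. Two strategies $\alpha,\beta$ of finite memory then generate a Markov chain with a unique stationary distribution. It determines the payoff per round $p_{\alpha\beta}$ of $\alpha$ against $\beta$.

A memory-one strategy is an array $(P_{CC},P_{CD},P_{DC},P_{DD})$ of probabilities of intending $C$, where the first index is the player's own last move. Examples are AllC $=(1,1,1,1)$, AllD $=(0,0,0,0)$, and tit-for-tat, TFT $=(1,0,1,0)$.

The fractions $x_\alpha$ of $N$ strategies obey the replicator dynamics (RD)

$$
\frac{dx_\alpha}{dt}=(1-\mu)p_\alpha x_\alpha-\langle p\rangle x_\alpha+\frac{\mu}{N-1}\sum_{\beta\ne\alpha}p_\beta x_\beta , \tag{1}
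$$

where $p_\alpha=\sum_\beta p_{\alpha\beta}x_\beta$ and $\langle p\rangle=\sum_\alpha p_\alpha x_\alpha$. The mutation rate $\mu$ is zero unless stated otherwise. We call a set of strategies *self-dual* if some permutation $\alpha\mapsto\alpha^*$, combined with $t\to-t$, leaves the mutation-free RD invariant.

Baek, Yi, and Jeong [1] showed that {AllC, AllD, TFT} is self-dual, and they noted that other sets share this property. For $c<1-2e$, their system has an interior fixed point (FP) with $x_{\rm AllC}=x_{\rm AllD}$, surrounded by closed orbits (see also Ref. [2]). The same symmetry was later found in the adaptive dynamics of strategies with one or more rounds of memory [3,4].

Irregular motion in the iterated game has been reported numerically [5,6], as has chaos in RD of other games with four strategies [7]. The closest work is by You *et al.* [8]. They added win-stay-lose-shift and mutation to the three strategies, thereby breaking the duality, and observed chaos numerically. We are not aware of a proof of chaos in Eq. (1) for memory-one strategies, with or without the duality.

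Our example contains

$$
G=\bigl(1,\;1-rc,\;1,\;r(1-c)\bigr),\qquad G^*=\bigl(1-r(1-c),\;0,\;rc,\;0\bigr), \tag{2}
$$

with $0<r<1$. The strategy $G$ answers $C$ with $C$. After a defection, it acts with probability $r$ like generous TFT [9,10], which forgives with probability $1-c$. Otherwise it repeats its own move. We number AllC, AllD, TFT, $G$, $G^*$ from 1 to 5 and define

$$
u=\frac{2c}{1-c}\frac{x_1}{x_3},\qquad v=\frac{2c}{1-c}\frac{x_2}{x_3},\qquad I=u-\ln u+v-\ln v-2 . \tag{3}
$$

The quantity $I$ measures the amplitude of the oscillation between AllC and AllD. It is conserved in the three-strategy system in the limit $e\to0$. We will prove two statements.

**(A) Lower bound.** *In a self-dual set with $N\le4$ and $\mu=0$, every recurrent trajectory is an FP or a periodic orbit. The topological entropy is zero.*

**(B) Example.** *Fix $c,r\in(0,1)$ and numbers $0<\gamma<I_-<I_+$. There are $e_0>0$, $h_0>0$, and a compact subset $K$ of the open simplex such that, for $0<e<e_0$ and $\mu=0$, the self-dual set* {AllC, AllD, TFT, $G$, $G^*$} *has the following properties.*

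1. *$K$ contains a compact invariant set with topological entropy at least $h_0$.*
2. *For any sequence $I_1,I_2,\ldots$ in $[I_-,I_+]$, there are a trajectory that stays in $K$ for $t\ge0$ and times $t_n\uparrow\infty$ with $|I(t_n)-I_n|\le\gamma$. During $[t_n,t_{n+1}]$, the amplitude stays within $\gamma$ of the interval between $I_n$ and $I_{n+1}$.*
3. *On every trajectory that stays in $K$ for $t\ge0$, the time averages exist and satisfy $\bar x_1=\bar x_2$ and $\bar x_4=\bar x_5$. The average frequency of cooperation is exactly $1/2$.*

*For each such $e$, properties 1 and 2 persist under sufficiently small $\mu>0$ and sufficiently small changes of the payoff matrix.*

## II. Fixed-point Structure

### A. Duality and the lower bound

For a strategy $\alpha$ of finite memory, let $\alpha^*$ be obtained by exchanging $C$ and $D$ in both its observations and its moves. This exchanges AllC with AllD and $G$ with $G^*$, and it fixes TFT. The relabeling maps the Markov chain of $(\alpha,\beta)$ onto that of $(\alpha^*,\beta^*)$, so

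$$
p_{\alpha^*\beta^*}=1-c-p_{\alpha\beta}. \tag{4}
$$

The mutation-free vector field is linear in the payoff matrix, and it vanishes identically exactly when all rows are equal. A set is therefore self-dual under a permutation if and only if $p_{\alpha^*\beta^*}+p_{\alpha\beta}$ is independent of $\alpha$. By Eq. (4), our five strategies form such a set.

To prove (A), take any self-dual set and consider

$$
d(p)=\det\begin{pmatrix}p&\mathbf 1\\ \mathbf 1^{\mathsf T}&0\end{pmatrix}.
$$

This determinant is homogeneous of degree $N-1$ in $p$. It is unchanged when we permute the strategies or add a constant to a column of $p$. Self-duality thus gives $d(p)=d(-p)=(-1)^{N-1}d(p)$, and $d(p)=0$ for even $N$.

A left null vector then provides $a\neq0$ and $\lambda$ such that $\sum_\alpha a_\alpha=0$ and $\sum_\alpha a_\alpha p_{\alpha\beta}=\lambda$ for all $\beta$. In the open simplex,

$$
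\frac{d}{dt}\sum_\alpha a_\alpha\ln x_\alpha=\lambda .
$$

Let $N=4$. If $\lambda\ne0$, no interior trajectory is recurrent. If $\lambda=0$, each interior trajectory lies in an invariant plane in the coordinates $\ln(x_\alpha/x_4)$. Trajectories with at most three strategies present are planar as well.

By the Poincaré–Bendixson theory, a recurrent trajectory in a plane is fixed or periodic. By Poincaré recurrence, every ergodic measure is then carried by such an orbit and has zero entropy. The variational principle [11], which identifies the topological entropy with the supremum of these entropies, completes the proof of (A).

### B. The five strategies

At $e=0$, the chain of $G$ against each of the five strategies has a single closed class:

- Against AllC, TFT, and itself, it is absorbed in $CC$.
- Against AllD, $G$ cooperates with frequency $r(1-c)/[rc+r(1-c)]=1-c$.
- Against $G^*$, the chain is irreducible. The stationary weights of $CC,CD,DC,DD$ are proportional to $c(1-rc)$, $1-c$, $(1-c)r^2c^2$, and $c(1-rc)$.

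All payoffs involving $G$, and by Eq. (4) those involving $G^*$, are therefore analytic at $e=0$. The remaining payoffs are polynomials in $e$ for $e>0$, with $p_{33}=(1-c)/2$ [1]. From now on, $e=0$ refers to the limiting matrix

$$
\lim_{e\to0}p=\begin{pmatrix}
1-c&-c&1-c&1-c&0\\
1&0&0&1-c&0\\
1-c&0&\frac{1-c}{2}&1-c&0\\
1-c&-c(1-c)&1-c&1-c&-k\\
1-c^2&0&0&1-c+k&0
\end{pmatrix},
$$

where

$$
k=\frac{(1-c)c^2r(1-r)}{(1-c)(1+r^2c^2)+2c(1-rc)}>0 .
$$

We use the standard transformation to Lotka–Volterra form [12]. In addition to $u$ and $v$, define

$$
X=\frac{2k}{1-c}\frac{x_4}{x_3},\qquad Y=\frac{2k}{1-c}\frac{x_5}{x_3},\qquad d\tau=\frac{1-c}{2}\,x_3\,dt .
$$

A dot will denote $d/d\tau$. Subtracting the third row of the matrix from the others, we obtain at $e=0$

$$
\dot u=u(1-v),\qquad \dot v=v(u-1),\qquad \dot X=X(f-Y),\qquad \dot Y=Y(X-g), \tag{5}
$$

with

$$
f=1-(1-c)v=c+(1-c)\frac{\dot u}{u},\qquad g=1-(1-c)u=c-(1-c)\frac{\dot v}{v}. \tag{6}
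$$

Thus $(u,v)$ moves on a closed level curve of $I$ and drives $(X,Y)$ periodically. The duality reads $(u,v,X,Y,\tau)\to(v,u,Y,X,-\tau)$.

Equation (5) has the interior FP $(1,1,c,c)$, with eigenvalues $\pm i$ and $\pm ic$. Interior FP's solve a linear system, which is nonsingular at $e=0$. Hence there is exactly one for small $e$, and it must be its own mirror image. Its spectrum is simple and invariant under $\lambda\to-\bar\lambda$, so it stays purely imaginary. Linear analysis therefore gives the same picture as in Ref. [1].

Property 3 follows from the classical averaging argument [12]. On a trajectory confined to a compact subset of the open simplex, each $\ln x_\alpha$ is bounded, so the time average of $p_\alpha-\langle p\rangle$ tends to zero. Every limit point of the averaged fractions thus gives equal payoffs to all strategies and must be the interior FP. This proves $\bar x_1=\bar x_2$ and $\bar x_4=\bar x_5$. The average of $\langle p\rangle$ equals $p_3(\bar x)$, which is $(1-c)/2$ by Eq. (4). Since $\langle p\rangle$ is $1-c$ times the frequency of cooperation, that frequency averages to $1/2$.

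### C. First-order effect of errors

Errors allow $G$ and $G^*$ to act back on $I$. Against AllC, $G$ defects with frequency $(1+rc)e+O(e^2)$. Against TFT, with the move of $G$ written first, the stationary probabilities satisfy

$$
\pi_{DC}=e+rc\,\pi_{CD},\qquad \pi_{CD}=e+\pi_{DC},\qquad \pi_{DD}=0
$$

up to $O(e^2)$. To the same accuracy,

$$
p_{14}=1-c-(1+rc-c)e,\qquad p_{34}=1-c-\frac{1+rc-2c}{1-rc}\,e .
$$

Define $\eta_1$ and $\eta_2$ by $p_{j4}-p_{34}=k\eta_je+O(e^2)$. Then

$$
\eta_1=-\frac{c(1-r)(1+rc)}{k(1-rc)}\ne0 . \tag{7}
$$

The value of $\eta_2$ will not matter.

For a function $\psi(u,v)$, write $\psi^*(u,v)=\psi(v,u)$. By Eq. (4), the first-order corrections to $\dot u/u$ and $\dot v/v$ are $e(q+\eta_1X-\eta_2Y)$ and $e(-q^*+\eta_2X-\eta_1Y)$, for some affine function $q(u,v)$. It follows that

$$
\dot I=e\,(\chi+\phi X-\phi^*Y)+O(e^2),\qquad \phi=\eta_1(u-1)+\eta_2(v-1), \tag{8}
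$$

uniformly on compact sets. Here $\chi=(u-1)q-(v-1)q^*$ satisfies $\chi^*=-\chi$. By the duality, its integral over one period of a closed orbit of $(u,v)$ vanishes.

## III. Chaotic Trajectories

Far from the FP, $X$ and $Y$ appear in short bursts separated by long quiet intervals. We will show that the phase of the AllC–AllD cycle at each burst can be chosen almost freely. We then use this freedom to keep the trajectory in a compact set while it encodes an arbitrary binary sequence.

### A. Return map

We restrict $I$ to $[I_--\gamma,I_++\gamma]$. Let $\Pi(I)$ be the period of $(u,v)$ in Eq. (5). The phase $\theta$ is the time since crossing the half-line $u=v>1$, divided by $\Pi$. We lift it to the real line when convenient. The exchange of $u$ and $v$ becomes $\theta\to-\theta$.

Integrating along the solution through a given point $(u,v)$, define

$$
J\psi=\int_{-\infty}^0\psi\bigl(u(s),v(s)\bigr)\left[\frac{u(s)}{u(0)}\right]^{1-c}e^{cs}\,ds,\qquad
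R=\frac{(J1)^*}{J1},\qquad S=\frac{J\phi-(J\phi)^*}{J1}.
$$

These functions are smooth in $(I,\theta)$ and analytic in $\theta$, and

$$
R^*=1/R,\qquad S^*=-S/R . \tag{9}
$$

A *peak* is a point with $X=Y$ and $A\equiv X+Y>M$, where $M=1+\max|f+g|$. We describe it by $(I,\theta,\ell)$, where $E=A\cdot J1$ and $\ell=\ln E$. For a large number $\Lambda$, let $\Sigma$ be the compact set of peaks with $I$ in the above range and

$$
|\ell-\ln\Lambda|\le4\max|\ln R|+1 .
$$

The constants in $O(\cdot)$, and those called $C_0$, are independent of $\Lambda$ and $e$. Dependence on $\Lambda$ is indicated by $O_\Lambda(\cdot)$.

In the Appendix, we prove the following for Eq. (5) and large $\Lambda$. A trajectory starting in $\Sigma$ reaches its next peak $(I,\theta',\ell')$ transversally, after a time $T=\Pi\,(\theta'-\theta)$, and

$$
ER(\theta)=cT+O(1),\qquad E'=cT+O(1), \tag{10}
$$

$$
\int_0^T\phi X\,d\tau=A'\,J\phi(\theta')+O(1),\qquad \int_0^T\phi^*Y\,d\tau=A\,(J\phi)^*(\theta)+O(1). \tag{11}
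$$

At fixed $I$, the differentials satisfy

$$
|d\ell+\partial_\theta\ln R\;d\theta|+|d\ell'|\le\frac{C_0}{\Lambda}\bigl(|d\theta|+|d\ell|+|d\theta'|+|d\ell'|\bigr). \tag{12}
$$

For fixed $\Lambda$, these trajectory segments fill a compact subset of the open simplex. Let $K$ be a compact neighborhood of it, still inside the open simplex. By transversality, the return map $\Phi$ is also defined on $\Sigma$ for small $e>0$, and it changes by $O_\Lambda(e)$ in the $C^1$ norm.

To describe the change of amplitude, put $W=I-eA\,J\phi(\theta)$ at each peak. We integrate Eq. (8) from one peak to the next. The term $\chi$ contributes $O(e)$, and the other two terms are given by Eq. (11), up to a total correction $O_\Lambda(e^2)$. If $e$ is small enough for the given $\Lambda$, we find

$$
\ell'=\ell+\ln R(\theta)+O(1/\Lambda),\qquad W'=W+e\,[\,E\,S(\theta)+O(1)\,]. \tag{13}
$$

### B. Independence of the two increments

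We claim that $1-R$ and $S$ are linearly independent functions of $\theta$ for every $I>0$.

Suppose they are not. Then some $\psi=\lambda_0+\lambda_1\phi$ with $(\lambda_0,\lambda_1)\ne(0,0)$ makes $F=J\psi$ satisfy $F=F^*$ on the orbit. The definition of $J$ and its mirror image give

$$
\dot F=\psi-fF,\qquad \dot F=-\psi^*+gF .
$$

Write $\psi=\psi_0+\psi_1u+\psi_2v$ and $z=u+v$. We have $\dot z=u-v$, $f+g=2-(1-c)z$, and $f-g=(1-c)(u-v)$. On an arc where $u\ne v$ and $f+g\ne0$, the difference and the sum of the two equations give

$$
F=\frac{2\psi_0+(\psi_1+\psi_2)z}{2-(1-c)z},\qquad 2\frac{dF}{dz}=\psi_1-\psi_2-(1-c)F .
$$

The only rational solution of the second equation is a constant. Hence $\psi=F\,[1-(1-c)v]$ on the arc. This is an identity between affine functions, because the level curves of $I$ are strictly convex.

In particular, $\lambda_1\eta_1=\psi_1=0$, so $\lambda_1=0$ by Eq. (7). Then $\psi_2=0$, which forces $F=0$ and $\lambda_0=0$. This contradiction proves the claim.

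It follows that the antisymmetric function

$$
\Delta(\theta_1,\theta_2)=S(\theta_1)[1-R(\theta_2)]-S(\theta_2)[1-R(\theta_1)]
$$

is positive on a nonempty open set. Also, $R$ is not constant, since Eq. (9) would then give $R=1$. The zeros of $\partial_\theta R$ are therefore isolated. By continuity and compactness, there is a $\kappa>0$ such that every $I$ in our range admits phases $\theta_1,\theta_2$ with

$$
\Delta(\theta_1,\theta_2)\ge\kappa,\qquad |\partial_\theta\ln R|\ge2\kappa\quad\text{at }\pm\theta_1,\ \pm\theta_2 . \tag{14}
$$

We have used the fact that $\ln R$ is odd in $\theta$.

### C. Choosing the phase of a burst

Call a curve of peaks *admissible* if it is a $C^1$ graph over a $\theta$-interval of length 3 and its tangent satisfies

$$
|d\ell|\le\Lambda^{-1/2}|d\theta|,\qquad |dI|\le\sqrt e\,|d\theta| . \tag{15}
$$

Every phase occurs in the middle third of such a curve, while $\ell$ and $I$ are almost constant on it.

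Consider a tangent vector obeying Eq. (15) at a point of $\Sigma$ where $|\partial_\theta\ln R|\ge\kappa$. At $e=0$, the left-hand side of Eq. (12) is at least $\frac\kappa2|d\theta|+|d\ell'|$ for large $\Lambda$. Absorbing the small terms on the right and enlarging $C_0$, we obtain

$$
|d\theta|+|d\ell'|\le\frac{C_0}{\Lambda}|d\theta'| . \tag{16}
$$

For small $e>0$, the image vector changes by $O_\Lambda(\sqrt e)|d\theta|$, so Eq. (16) still holds with $C_0$ doubled. In addition,

$$
|dI'|\le[\sqrt e+O_\Lambda(e)]\,|d\theta|\le\sqrt e\,|d\theta'| .
$$

Thus $\Phi$ preserves Eq. (15) and stretches the phase by a factor of at least $\Lambda/(2C_0)$.

This gives the basic step. *On an admissible curve in $\Sigma$, choose any phase at which $|\partial_\theta\ln R|\ge3\kappa/2$. Then a subarc of length $O(1/\Lambda)$ around that phase is mapped onto a new admissible curve.*

### D. Proof of properties 1 and 2

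We choose a small $\nu\in(0,1/2)$ first, then a large $\Lambda$, and finally a small $e$. Below, $o(1)$ denotes a quantity made uniformly small by the last two choices.

Take an admissible curve on which $|\ell-\ln\Lambda|\le\nu+o(1)$ and $I$ is within $\gamma/2$ of $[I_-,I_+]$. Choose $\theta_1,\theta_2$ by Eq. (14) for the value of $I$ at its midpoint, and abbreviate $R_j=R(\theta_j)$ and $S_j=S(\theta_j)$.

Apply the basic step at the phases $\theta_1,\theta_2,-\theta_1$ in this order. By Eqs. (9) and (13), $\ell$ changes by $\ln R_2+o(1)$. A fourth step at $-\theta_2$ would undo this change up to $o(1)$. Since $|\partial_\theta\ln R|\ge2\kappa$ there, we can shift the fourth phase by $O(\nu)$ so that the resulting curve has

$$
\ell=\ln\Lambda+j\nu+o(1), \tag{17}
$$

where $j\in\{0,1\}$ is ours to choose. The shift is determined by the actual value of $\ell$ before the fourth step, so errors in $\ell$ do not accumulate. We call these four steps a *loop*. All its curves lie in $\Sigma$.

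At the four bursts, $E/\Lambda$ equals $1$, $R_1$, $R_1R_2$, and $R_2$, up to $O(\nu)+o(1)$. By Eqs. (9) and (13), every trajectory following the loop changes $W$ by

$$
e\Lambda\,[\,S_1+R_1S_2-R_2S_1-S_2+O(\nu)+o(1)\,]
=e\Lambda\,[\,\Delta(\theta_1,\theta_2)+O(\nu)+o(1)\,].
$$

This is at least $\kappa e\Lambda/2$. If we exchange $\theta_1$ and $\theta_2$, it is at most $-\kappa e\Lambda/2$. In each loop, we can therefore choose both the digit $j$ and the direction of $W$, independently of each other.

Now let the levels $I_1,I_2,\ldots$ and any binary sequence be given. Start from the curve $I=I_1$, $\ell=\ln\Lambda$. Perform loops toward $I_2$, at least once, until the value of $I$ at the midpoint reaches or passes $I_2$. Then turn to $I_3$, and so on. In each loop, use the next digit of the binary sequence.

Each level is reached after finitely many loops, because $W$ advances by at least $\kappa e\Lambda/2$ per loop. The difference $W-I$ and the change of $I$ during a loop are $O_\Lambda(e)$, and $I$ varies by at most $3\sqrt e$ on an admissible curve. All overshoots are thus smaller than $\gamma/2$ for small $e$, and the construction continues forever.

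The preimages of the successive curves are nested compact subarcs of the initial curve. A point of their intersection has a trajectory that stays in $K$ and follows all our choices. This proves property 2.

Let $\Omega$ be the compact set of points whose forward iterates under $\Phi$ remain in $\Sigma$. By Eq. (17), two orbits with different $n$th digits differ by at least $\nu/2$ in $\ell$ after $4n$ returns. Hence $\Omega$ contains $2^n$ points that are pairwise separated within $4n$ returns, and the topological entropy of $\Phi$ on $\Omega$ is at least $(\ln2)/4$.

By the variational principle, some invariant measure on $\Omega$ has entropy at least $(\ln2)/5$. Abramov's formula [13] states that the corresponding measure of the flow has this entropy divided by the mean return time. Since $x_3$ is bounded below on $K$, the return times in the original variable $t$ have an upper bound $t_{\max}$ independent of small $e$. Property 1 follows with $h_0=(\ln2)/(5t_{\max})$.

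Finally, fix $e$. The construction uses only Eq. (13) and the estimates of Sec. III C. With slightly larger constants, these hold for every map sufficiently close to $\Phi$ in the $C^1$ norm on $\Sigma$. Weak mutation and small changes of the payoffs produce such maps. This completes the proof of (B).

## IV. Discussion and Summary

Several ingredients of the proof have precedents. Pireddu and Zanolin [14] proved chaos in a Volterra system with suitably chosen periodic harvesting, by a different method. In Eq. (5), the forcing cannot be designed, because AllC and AllD supply it. The strong stretching of the phase is of the kind used in the anti-integrable limit of the standard map [15]. Steering a slow variable by choosing among expanding branches is the idea behind blenders [16] and behind the drift mechanism of Gelfreich and Turaev [17].

The result has limitations. We have not estimated $e_0$, and we have not shown that the chaotic set attracts or has positive volume. Between bursts, $G$ and $G^*$ become exponentially rare in $\Lambda$, so the mutation rate allowed by the proof is very small. Statement (A) and property 3 concern $\mu=0$ only. We may take $G$ arbitrarily close to generous TFT, but the construction does not cover that strategy itself, because $k$ vanishes at $r=1$.

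In summary, the duality of Ref. [1] rules out chaos in mutation-free RD for up to four strategies, and this bound is optimal. At every cost-to-benefit ratio in $(0,1)$, one additional dual pair of memory-one strategies makes AllC, AllD, and TFT chaotic when errors are sufficiently rare. In this example, the interior FP still has purely imaginary eigenvalues, and the chaotic trajectories still give cooperators and defectors equal average fractions.

## Appendix: Derivation of Eqs. (10)–(12)

We work with Eq. (5) at fixed $I$, starting from a peak in $\Sigma$ at $\tau=0$. Thus $A\asymp\Lambda$, meaning that $A/\Lambda$ is bounded above and below by positive constants. All estimates are uniform over our range of $I$. Put $\sigma=\sqrt\Lambda$ and

$$
Z=X+Y,\qquad \omega=X/Y,\qquad \xi=\ln X-(1-c)\ln u,\qquad \zeta=\ln Y-(1-c)\ln v .
$$

Equations (5) and (6) give

$$
\frac{\dot Z}{Z}=-g+\frac{(f+g)\,\omega}{1+\omega}=f-\frac{f+g}{1+\omega},\qquad \frac{\dot\omega}{\omega}=f+g-Z, \tag{A1}
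$$

$$
\dot\xi=c-Y,\qquad \dot\zeta=X-c . \tag{A2}
$$

*Leaving a peak.* Let

$$
w(\tau)=\exp\left(-\int_0^\tau g\right)=\left[\frac{v(\tau)}{v(0)}\right]^{1-c}\exp(-c\tau).
$$

We claim that

$$
Z=Aw\,[1+O(1/\Lambda)]\quad\text{on }[0,\sigma],\qquad \int_0^\sigma|\omega|\,d\tau=O(1/\Lambda). \tag{A3}
$$

To obtain derivative bounds, we prove this for $\theta$ and $\ln A$ in a fixed complex neighborhood of their real values, with $\tau$ real. We choose the neighborhood so small that $u$ and $v$ extend analytically with bounded logarithms and $|\arg(Aw)|\le\pi/16$.

As long as $|Z/(Aw)-1|\le1/10$, we have $|\arg Z|\le\pi/8$. For $\tau\le1$, the quantity $Z-f-g$ then has modulus of order $\Lambda$ and argument at most $\pi/4$ in absolute value. Since $\omega(0)=1$, Eq. (A1) yields

$$
\operatorname{Re}\ln\omega\le-\Lambda\tau/C_0,\qquad |\operatorname{Im}\ln\omega|\le|\operatorname{Re}\ln\omega| .
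$$

In particular, $|1+\omega|$ is bounded away from zero. For $1\le\tau\le\sigma$, the inequality $\operatorname{Re}Z\ge0$ gives $\operatorname{Re}\ln\omega\le-\Lambda/C_0+O(\sigma)$.

Hence $\int|\omega|\,d\tau=O(1/\Lambda)$, and the first equation in (A1) gives $\ln[Z/(Aw)]=O(1/\Lambda)$. For large $\Lambda$, the bound $1/10$ is never reached. This proves Eq. (A3).

Since $A\int_0^\infty w\,d\tau=A(J1)^*=ER$, integration of the second equation in (A1) gives $\ln\omega(\sigma)=\int_0^\sigma(f+g)\,d\tau-ER+O(1)$. With $Y=Z/(1+\omega)$ and $X=\omega Y$, we obtain

$$
\xi(\sigma)=\ln\Lambda+c\sigma-ER+O(1),\qquad \zeta(\sigma)=\ln\Lambda-c\sigma+O(1). \tag{A4}
$$

The remainders are bounded analytic functions on the complex neighborhood. By Cauchy's estimate, their first derivatives in $\theta$ and $\ln A$ are $O(1)$ at real values. The same is true in the coordinates $(\theta,\ell)$. Equation (A3) also implies

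$$
\int_0^\sigma|X|\,d\tau=O(1),\qquad \int_0^\sigma|Y-Aw|\,d\tau=O(1). \tag{A5}
$$

From here on, all variables are real.

*Reaching the next peak.* Let $\tau_1$ be the first time after $\sigma$ at which $X=c/2$. Until then $\dot\zeta\le-c/2$, so $Y=O(\Lambda\exp(-c\sigma))$ and $\int_\sigma^{\tau_1}Y\,d\tau=O(1)$. By Eqs. (A2) and (A4),

$$
\xi=\ln\Lambda+c\tau-ER+O(1)\quad\text{on }[\sigma,\tau_1].
$$

Thus $\tau_1$ is finite, $\tau_1\asymp\Lambda$, and $X\asymp\exp[c(\tau-\tau_1)]$ on this interval. Equation (A2) now gives $\zeta(\tau_1)=\ln\Lambda-c\tau_1+O(1)$, so $\ln\omega(\tau_1)\asymp\Lambda$.

Let $T$ be the first time after $\tau_1$ at which $\omega=1$. As long as $\tau\le T$ and $\int_{\tau_1}^\tau\omega^{-1}\le2$, Eqs. (A1) and (6) give

$$
\ln Z=c(\tau-\tau_1)+O(1). \tag{A6}
$$

After a bounded time, during which $\omega^{-1}$ stays exponentially small in $\Lambda$, we therefore have $Z\ge M$. From then on, $d(\omega^{-1})/d\tau\ge\omega^{-1}$. Since $\omega^{-1}\le1$ before $T$, the rest of the integral is at most 1.

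The bound 2 is thus never reached, $T$ is finite, and Eq. (A6) holds up to $T$. Combining it with

$$
\int_{\tau_1}^T(Z-f-g)\,d\tau=\ln\omega(\tau_1)\asymp\Lambda,
$$

we find $A'=Z(T)\asymp\Lambda$ and $T-\tau_1=O(\ln\Lambda)$.

The point at time $T$ is a peak. There is no earlier one, because $X=Y$ can hold in $(0,T)$ only when $Z\le c<M$. The crossings at both ends are transversal, since $\dot\omega<0$ there.

*Matching.* We apply the duality to the first part of this Appendix at the new peak. The mirror image of Eq. (A4) is

$$
\xi(T-\sigma)=\ln\Lambda-c\sigma+O(1),\qquad \zeta(T-\sigma)=\ln\Lambda+c\sigma-E'+O(1), \tag{A7}
$$

where the remainders have bounded derivatives in $(\theta',\ell')$.

The interval $[\sigma,T-\sigma]$ lies in $[\sigma,\tau_1]$ and has length $O(\Lambda)$. By the bounds above, both $X$ and $Y$ are $O(\exp(-c\sigma/2))$ on it. So are the derivatives of the right-hand sides of Eq. (A2) with respect to $\xi$, $\zeta$, and the phase.

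By Gronwall's inequality, the passage through this interval adds $c(T-2\sigma)$ to $\xi$ and subtracts it from $\zeta$, with a correction smaller than any inverse power of $\Lambda$. The same bound holds for the derivatives of the correction with respect to the initial data, the phase, and the duration. The initial data in Eq. (A4) have derivatives $O(\Lambda)$ in $(\theta,\ell)$, so the correction remains negligible in these coordinates.

Comparing Eqs. (A4) and (A7) gives Eq. (10), with remainders whose differentials are $O(|d\theta|+|d\ell|+|d\theta'|+|d\ell'|)$. We now differentiate Eq. (10), using

$$
d(ER)=ER\,(d\ell+\partial_\theta\ln R\;d\theta),\qquad dE'=E'\,d\ell',\qquad dT=\Pi\,(d\theta'-d\theta).
$$

Since $ER\asymp E'\asymp\Lambda$, this proves Eq. (12).

Finally, $\int_0^\infty\phi^*w\,d\tau=(J\phi)^*$. Equation (11) therefore follows from Eq. (A5), its mirror image on $[T-\sigma,T]$, and the smallness of $X$ and $Y$ in between.
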